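# A SHIFTED PENALTY-BARRIER METHOD WHOSE BOUNDED ITERATES HAVE A LEAST-VIOLATION CAKKT LIMIT POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shifted primal-dual penalty-barrier method of Gill, Kungurtsev and Robinson may converge to an infeasible stationary point, in which case their convergence theorem says nothing about the objective function. A modified method with the same merit function is proposed. If the problem functions are continuously differentiable and the iterates are bounded, it is shown that the constraint violation converges, that every limit point is stationary for the violation, and that at least one limit point is a *complementary approximate Karush-Kuhn-Tucker (CAKKT) point*. In the feasible case the CAKKT condition holds for the given problem. In the infeasible case it holds for the problem of minimizing the objective without exceeding the limiting violation. No constraint qualification, convexity, Łojasiewicz inequality or global minimization is needed. If, in addition, the violation has the Kurdyka-Łojasiewicz property at the limit points, as it does for analytic constraints, then the CAKKT conclusion holds at every limit point of the entire sequence. An example shows that this last hypothesis cannot be omitted.

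**Key words.** nonlinear optimization, penalty-barrier methods, infeasible problems, least constraint violation, sequential optimality conditions.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C46

## 1. Introduction

The subject of this paper is the global convergence of a shifted primal-dual penalty-barrier method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0, \tag{NIP}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. The constraints may be inconsistent. Their violation is measured by

$$r(x)=\max\big(0,-c(x)\big)\quad\text{and}\quad\theta(x)=\tfrac12\|r(x)\|^2 .$$

Without a constraint qualification, feasible limit points are usually described by sequential optimality conditions. Andreani, Martínez and Svaiter [4] introduced the CAKKT condition and established it for an augmented Lagrangian method under a Łojasiewicz-type inequality. Andreani et al. [5] strengthened the condition and gave a primal-dual method that attains it without that inequality. Gill, Kungurtsev and Robinson [15] proposed a method based on a shifted primal-dual penalty-barrier function. Their main result [15, Theorem 4.2] assumes twice-continuous differentiability, bounded iterates, and bounded, uniformly positive-definite Hessian approximations. It provides a subsequence whose limit points either satisfy a version of the CAKKT condition or are infeasible stationary points, i.e., points with $\theta(x)>0$ and $\nabla\theta(x)=0$.

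The second alternative is the customary conclusion for a local method (see, e.g., Birgin, De Marchi and Mehlitz [7, Theorem 3.6]). It does not involve $f$. However, a conflict among a few constraints may leave many variables undetermined, and it is then natural to ask that a limit point $x^*$ satisfy an optimality condition for

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad\theta(x)\le\theta(x^*). \tag{LV}$$

If $x^*$ minimizes $\theta$, this is the problem of optimization with least constraint violation. The convex case is treated by Chiche and Gilbert [11], Dai and Zhang [12], and Andrews, Carpentier and Taylor [6]. For nonconvex problems, the closest work is that of Birgin, Martínez and Prudente [9], who obtain an approximate KKT condition for the problem in which each constraint is relaxed by its limiting violation. In the related setting of simple bilevel optimization, Cao et al. [10] compute points at which, in the present notation, $\nabla\theta$ and $\nabla f+\lambda\nabla\theta$ are small for some $\lambda\ge0$.

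Neither of these nonconvex conditions includes the complementarity requirement $\lambda\big(\theta(x)-\theta(x^*)\big)\to0$ for (LV). In the feasible case an algorithm can monitor this product, because $\theta(x^*)=0$. In the infeasible case the product depends on a limit that is unknown at every iteration.

### 1.1. Contributions and organization of the paper

The following results are proved for a modification of the method of [15], assuming continuous differentiability and bounded iterates. (i) The sequence $\{\theta(x_k)\}$ converges, and every limit point of $\{x_k\}$ is stationary for $\theta$. (ii) Some limit point is a CAKKT point, for (NIP) if it is feasible and for (LV) if it is not. (iii) If $\theta$ also has the Kurdyka-Łojasiewicz (KL) property at the limit points, then every limit point of the entire sequence has the property in (ii). No further assumption is made on $f$.

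The principal contributions are the infeasible case of (ii), and (iii). The feasible case of (ii) is comparable to the result of [5]. Property (i) is known for other methods, such as that of Wang et al. [19]. When their penalty parameter vanishes, their conclusion at feasible limit points is the failure of a constraint qualification, whereas (iii) gives an optimality condition.

The main new device is a rule that returns to an earlier penalty parameter when the current point is significantly better for that parameter than the point accepted at the time. The rule needs no function evaluations and does not move the iterate. A different nonmonotone penalty rule is given by Birgin and Martínez [8].

There are six sections. Section 2 compares the merit function with the quadratic penalty function. Section 3 treats the minimization of the merit function for one value of the penalty parameter. Section 4 contains the complete method and the convergence theorems. Section 5 gives examples, and Section 6 gives conclusions.

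### 1.2. Notation and terminology

The notation follows [15]. The gradient of $f$ is $g$ and the Jacobian of $c$ is $J$, so that $\nabla\theta=-J^Tr$. The symbol $a\cdot b$ denotes a componentwise product, $e$ is the vector of ones, and $\|\cdot\|$ is the two-norm. Maxima and minima of vectors are componentwise. The letter $C$ denotes a positive constant that may change from line to line. It may depend on $f$, $c$, the constants of the algorithm and a given compact set, but not on the iteration or the current parameters.

## 2. The Shifted Primal-Dual Penalty-Barrier Function

Let $v=(x,s,y,w)$ comprise the variables, the slacks, and the multipliers for $c(x)-s=0$ and $s\ge0$. Let $p=(y^E,w^E,\mu^P,\mu^B)$ comprise two multiplier estimates and the penalty and barrier parameters, with $w^E$, $\mu^P$ and $\mu^B$ positive. The merit function of [15] is

$$\begin{aligned}M(v;p)={}&f(x)-(c(x)-s)^Ty^E+\frac{\|c(x)-s\|^2+\|c(x)-s+\mu^P(y-y^E)\|^2}{2\mu^P}\\&-\sum_{i=1}^m\mu^Bw_i^E\Big(\ln(s_i+\mu^B)+\ln\big(w_i(s_i+\mu^B)\big)\Big)+\sum_{i=1}^mw_i(s_i+\mu^B),\end{aligned}$$

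with domain $s+\mu^Be>0$, $w>0$. The variables $(s,y,w)$ can be eliminated in closed form (for similar eliminations, see Liu and Dai [17] and De Marchi and Themelis [13]). Put $a=c(x)+\mu^Be-\mu^Py^E$ and $b=\mu^Bw^E$, and define

$$\bar t_i=\tfrac12\Big(a_i+\sqrt{a_i^2+4\mu^Pb_i}\Big),\qquad\pi_i(x;p)=\frac{\bar t_i-a_i}{\mu^P}=\frac{b_i}{\bar t_i}>0. \tag{2.1}$$

**Lemma 2.1.** *For fixed $x$, the function $M$ is minimized at $\bar v(x;p)=(x,\bar t-\mu^Be,\pi,\pi)$. The minimum has the form $\psi(x;p)=f(x)+\sum_i\psi_i(c_i(x))$, where $\psi_i'=-\pi_i$. In particular,*

$$\nabla\psi(x;p)=g(x)-J(x)^T\pi(x;p).$$

*Moreover, $\pi_i$ is a Lipschitz function of $c_i$ with constant $1/\mu^P$.*

**Proof.** With $t=s+\mu^Be$ and $\mu=\mu^P$, completing the square gives

$$M=f-\tfrac12\mu\|y^E\|^2+\sum_i\Big[\frac{(a_i-t_i)^2}{2\mu}-b_i\ln t_i\Big]+\frac{\|a-t+\mu y\|^2}{2\mu}+\sum_i\big[w_it_i-b_i\ln(w_it_i)\big].$$

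The last two terms are minimized by $y=(t-a)/\mu$ and $w_i=b_i/t_i$, with minimum values independent of $t$. The first sum is strictly convex in $t$ and stationary at $\bar t$. Thus

$$\psi_i=\tfrac12\mu\pi_i^2-b_i\ln\bar t_i+b_i-b_i\ln b_i-\tfrac12\mu(y_i^E)^2, \tag{2.2}$$

and stationarity at $\bar t$ gives $\psi_i'=(a_i-\bar t_i)/\mu=-\pi_i$. The Lipschitz bound follows from $0<d\bar t_i/da_i<1$. ∎

The size of the shifts is controlled by a factor $\omega\in(0,1]$ through the conditions

$$0<\mu^B\le\omega\mu^P,\qquad\|y^E\|_\infty\le\omega y_{\max},\qquad0<w^E\le\omega w_{\max}e, \tag{2.3}$$

where $y_{\max}$ and $w_{\max}$ are positive constants.

**Lemma 2.2.** *Let $\mu=\mu^P\le1$, let (2.3) hold, and put $C_0=1+y_{\max}+\sqrt{w_{\max}}$. For every $x$,*

$$\|\pi(x;p)-r(x)/\mu\|_\infty\le C_0\omega. \tag{2.4}$$

*For $x$ in a compact set,*

$$\|\nabla\psi(x;p)-g(x)-\nabla\theta(x)/\mu\|\le C\omega, \tag{2.5}$$

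$$|\psi(x;p)-f(x)-\theta(x)/\mu|\le C\big(\omega\|r(x)\|+\sqrt\mu\big), \tag{2.6}$$

$$\|\pi(x;p)\cdot c(x)\|\le2\theta(x)/\mu+C\big(\|r(x)\|+\mu\big). \tag{2.7}$$

*The constant in (2.6) depends on the set only through an upper bound on $c$.*

**Proof.** By (2.1) and (2.3),

$$0\le\mu\pi_i-\max(0,-a_i)\le\sqrt{\mu b_i}\le\omega\mu\sqrt{w_{\max}},\qquad|a_i-c_i|\le\omega\mu(1+y_{\max}).$$

These bounds give (2.4), and multiplication by $J^T$ gives (2.5).

Suppose that $c_i\ge0$. Then $\pi_i\le C_0$, so $b_i/C_0\le\bar t_i=a_i+\mu\pi_i\le C$. As $b_i\le\mu w_{\max}$, formula (2.2) gives

$$|\psi_i|\le C\mu+2b_i|\ln b_i|\le C\sqrt\mu.$$

Also, $\bar t_i\ge a_i$ implies that $0\le\pi_ic_i=b_i+\pi_i(c_i-\bar t_i)\le b_i+\pi_i(c_i-a_i)\le C\mu$.

Suppose that $c_i<0$. Integration of (2.4) with respect to the constraint value over $[c_i,0]$ gives

$$|\psi_i(c_i)-\psi_i(0)-r_i^2/(2\mu)|\le C_0\omega r_i,$$

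and $|\psi_i(0)|\le C\sqrt\mu$ by the first case. Also, $|\pi_ic_i|\le r_i^2/\mu+C_0r_i$. Summation over $i$ proves (2.6) and (2.7). ∎

The term $\omega\|r(x)\|$ in (2.6) does not vanish at an infeasible limit unless $\omega\to0$. Section 5.1 shows that merely bounded estimates can displace the limit from the solution of (LV).

## 3. Minimizing the Shifted Primal-Dual Penalty-Barrier Function

### 3.1. The algorithm

Fix $\mu_0\in(0,1]$, constants $\eta,\gamma\in(0,1)$, and positive tolerances $\tau_j\to0$. For $j\ge0$ define

$$\mu_j=2^{-j}\mu_0,\qquad\sigma_j=\sqrt{\mu_j},\qquad P_j(x)=f(x)+\theta(x)/\mu_j .$$

The iterations are grouped into *stages*. Each stage has a *level* $j$ and a starting point $x^S$. A parameter vector is *admissible* for the stage if $\mu^P=\mu_j$ and (2.3) holds with

$$\omega=\frac{\sigma_j}{\sigma_j+\|r(x^S)\|}. \tag{3.1}$$

This factor is close to one when the violation is small relative to $\sigma_j$.

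The slack reset of [15] is replaced by the following operation, which does not change $x$:

$$R(v;p)=\begin{cases}v&\text{if $v$ is in the domain of $M(\,\cdot\,;p)$ and }M(v;p)\le\psi(x;p)+\sigma_j,\\\bar v(x;p)&\text{otherwise.}\end{cases}$$

Finally, let $d(x,x')=0$ if both $x$ and $x'$ are within distance $\sigma_j$ of $x^S$, and let $d(x,x')=\|x'-x\|$ otherwise.

**Algorithm 1.** One iteration at level $j$, given $v_k$ and an admissible $p_k$.

1. Set $\xi_k\leftarrow\|\nabla\psi(x_k;p_k)\|$.
2. Choose a trial point $\hat v=(\hat x,\hat s,\hat y,\hat w)$ in the domain of $M(\,\cdot\,;p_k)$.
3. Go to Step 5 if
$$M(v_k;p_k)-M(\hat v;p_k)\ge\eta\,\xi_k\big(\mu_j^2\xi_k+d(x_k,\hat x)\big). \tag{3.2}$$
4. Find the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that $\hat x=x_k-\alpha\nabla\psi(x_k;p_k)$ satisfies $\psi(\hat x;p_k)\le\psi(x_k;p_k)-\eta\alpha\xi_k^2$. Set $\hat v\leftarrow\bar v(\hat x;p_k)$.
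5. Set $v_k^+\leftarrow R(\hat v;p_k)$ and $x_{k+1}\leftarrow\hat x$.

The intended trial point is the result of one modified-Newton iteration of [15, Algorithm 1]. The analysis allows any trial point, so no assumption on Hessian approximations is needed. Test (3.2) is a relaxed form of the strong descent condition of Absil, Mahony and Andrews [1].

Write $M_k=M(v_k;p_k)$ and $M_k^+=M(v_k^+;p_k)$. The multiplier estimates may be changed between iterations of a stage. The method of Section 4 does so in such a way that every $p_k$ is admissible and

$$M_k\le\psi(x_k;p_k)+\sigma_j,\qquad\sum\max(0,M_{k+1}-M_k^+)\le\sigma_j, \tag{3.3}$$

where the sum is over consecutive iterations of the stage. These properties are assumed in the rest of this section.

### 3.2. Convergence analysis

The following assumptions are in force in Sections 3 and 4.

**Assumption 3.1.** *The functions $f$ and $c$ are continuously differentiable.*

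**Assumption 3.2.** *The iterates $\{x_k\}$ lie in a compact set.*

The *points* of a stage are $x^S$ and the points $x_{k+1}$ produced by its iterations. The first result shows that $P_j$ is almost monotone on these points.

**Lemma 3.1.** *If $x_{k'}$ and $x_{k''}$ are points of a stage of level $j$ with $k'\le k''$, then*

$$P_j(x_{k''})+\eta\sum_{k=k'}^{k''-1}\xi_k\,d(x_k,x_{k+1})\le P_j(x_{k'})+C\sigma_j. \tag{3.4}$$

**Proof.** The reset does not increase $M$, and $M_k\ge\psi(x_k;p_k)$. Hence either kind of step gives

$$M_k-M_k^+\ge\eta\,\xi_k\,d(x_k,x_{k+1})\ge0. \tag{3.5}$$

Let $(x,\widetilde M)$ be one of the pairs $(x_k,M_k)$ or $(x_{k+1},M_k^+)$ of the stage. The reset, (3.3) and (2.6) give

$$|\widetilde M-P_j(x)|\le C\big(\omega\|r(x)\|+\sigma_j\big). \tag{3.6}$$

By (3.3) and (3.5), $\widetilde M$ exceeds the first merit value of the stage by at most $\sigma_j$. The right-hand side of (3.6) is bounded, so $P_j(x)\le P_j(x^S)+C$. Multiplication by $\mu_j$ gives $\theta(x)\le\theta(x^S)+C\mu_j$, and therefore $\|r(x)\|\le\|r(x^S)\|+C\sigma_j$.

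It now follows from (3.1) that $\omega\|r(x)\|\le C\sigma_j$. Thus (3.6) improves to $|\widetilde M-P_j(x)|\le C\sigma_j$. Summing (3.5) and using (3.3) gives (3.4). ∎

**Lemma 3.2.** *A stage of level $j$ has only finitely many iterations with $\xi_k>\tau_j$.*

**Proof.** By (3.3) and (3.6), the nonnegative decreases $M_k-M_k^+$ have a finite sum over the stage. It suffices to bound them away from zero when $\xi_k>\tau_j$.

An accepted trial point gives a decrease of at least $\eta\mu_j^2\tau_j^2$. For Step 4, Lemma 2.1 and (2.4) show that the gradients $\nabla\psi(\,\cdot\,;p)$, with $p$ admissible for the stage, are uniformly bounded and equicontinuous on compact sets. Hence there is an $\bar\alpha\in(0,1]$, fixed for the stage, such that

$$\big\|\nabla\psi\big(x_k-\alpha\nabla\psi(x_k;p_k);p_k\big)-\nabla\psi(x_k;p_k)\big\|\le(1-\eta)\tau_j\quad\text{for }0\le\alpha\le\bar\alpha.$$

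By the mean-value theorem, the test in Step 4 holds for these $\alpha$. The decrease is therefore at least $\eta\gamma\bar\alpha\tau_j^2$. ∎

## 4. Solving the Nonlinear Optimization Problem

### 4.1. The algorithm

The division into O-, M- and F-iterations is taken from [15]. An O-iteration makes progress in the measure

$$\chi(x,u)=\|r(x)\|+\|g(x)-J(x)^Tu\|+\|u\cdot c(x)\|,\qquad u\ge0.$$

It may update the multiplier estimates, with any increase in $M$ charged to an allowance $\beta$. An M-iteration ends the stage and records a value $V_j$ for its level.

To *open a stage at iteration $k$* means to set $x^S\leftarrow x_k$ and $\beta\leftarrow\sigma_j$, choose an admissible $p_k$, and replace $v_k$ by $R(v_k;p_k)$. A natural choice is $\mu^B=\omega\mu_j$, with estimates obtained from the current multipliers as

$$y^E=\max\big(-\omega y_{\max}e,\min(y,\omega y_{\max}e)\big),\qquad w^E=\min(w,\omega w_{\max}e). \tag{4.1}$$

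**Algorithm 2.** A shifted primal-dual penalty-barrier method with returns.

Choose $v_0$ with $w_0>0$, and $\chi^{\max}>0$. Set $j\leftarrow0$ and open a stage at iteration 0. For $k=0,1,\dots$:

1. Compute $v_k^+$ by Algorithm 1. Set $(v_{k+1},p_{k+1})\leftarrow(v_k^+,p_k)$.
2. **[O-iterate]** If $\chi(x_{k+1},u)\le\chi^{\max}$ for $u=\min(w_{k+1},w_{\max}e)$ or for $u=\pi(x_{k+1};p_k)$:
   - Halve $\chi^{\max}$.
   - Form $p'$ from $p_k$ by replacing the estimates with (4.1), and set $v'\leftarrow R(v_{k+1};p')$.
   - Set $\Delta\leftarrow\max\big(0,M(v';p')-M_k^+\big)$. If $\Delta\le\beta$, set $(v_{k+1},p_{k+1},\beta)\leftarrow(v',p',\beta-\Delta)$.
3. **[M-iterate]** Otherwise, if $\|\nabla\psi(x_{k+1};p_k)\|\le\tau_j$:
   - Set $V_j\leftarrow\min\{P_j(x^S),P_j(x_{k+1})\}$.
   - Set $\mathcal I\leftarrow\{\ell<j:P_\ell(x_{k+1})<V_\ell-\sigma_\ell\}$.
   - If $\mathcal I=\emptyset$, set $j\leftarrow j+1$. Otherwise set $j\leftarrow\min\mathcal I$, which is called a *return*.
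   - Open a stage at iteration $k+1$.
4. **[F-iterate]** If neither test holds, leave the parameters unchanged.

The conditions (3.3) hold by construction. The sets of O- and M-iterations are denoted by $\mathcal O$ and $\mathcal M$. The penalty and barrier parameters change only at M-iterations.

### 4.2. Convergence analysis

**Definition 4.1. (Least-violation CAKKT point)** *A point $x^*$ is an* LV-CAKKT point *if one of the following holds.*

(a) *$\theta(x^*)=0$, and there are sequences $\tilde x_\nu\to x^*$ and $u_\nu\ge0$ such that*
$$g(\tilde x_\nu)-J(\tilde x_\nu)^Tu_\nu\to0\quad\text{and}\quad u_\nu\cdot c(\tilde x_\nu)\to0. \tag{4.2}$$

(b) *$\theta(x^*)>0$, $\nabla\theta(x^*)=0$, and there are sequences $\tilde x_\nu\to x^*$ and $\lambda_\nu\ge0$ such that*
$$g(\tilde x_\nu)+\lambda_\nu\nabla\theta(\tilde x_\nu)\to0\quad\text{and}\quad\lambda_\nu\big(\theta(\tilde x_\nu)-\theta(x^*)\big)\to0. \tag{4.3}$$

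Conditions (4.2) and (4.3) are the CAKKT conditions of [4] for (NIP) and (LV). Every local minimizer of a continuously differentiable problem satisfies its CAKKT condition [4]. Hence every local solution of (NIP) is an LV-CAKKT point, as is every local minimizer of $\theta$ that solves (LV) locally. The definition is a first-order condition and does not assert that $x^*$ minimizes $\theta$.

Condition (4.2) implies the condition of [15, Definition 4.1], with slacks $c(\tilde x_\nu)$. The latter is weaker: it also allows the constant slacks $c(x^*)$, and so places no restriction on the products in (4.2) for the active constraints. Case (b) implies the stationarity condition of [10] with vanishing tolerances. With $u_\nu=\lambda_\nu r(\tilde x_\nu)$, it also implies the approximate KKT condition for the relaxed constraints $c(x)\ge-r(x^*)$.

The first lemma treats the case of finitely many stages.

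**Lemma 4.1.** *If $|\mathcal M|<\infty$, then all sufficiently late iterations are O-iterations.*

**Proof.** If iteration $k$ is an F-iteration of the last stage, then $p_{k+1}=p_k$ and $\xi_{k+1}>\tau_j$. By Lemma 3.2 this happens finitely often. ∎

The remaining arguments use repeatedly the fact that the level rises by only one at a time. The *anchor* $x^A$ of a stage of level $j\ge1$ is the M-iterate that ended the most recent stage of level $j-1$. For a stage of level zero, put $x^A=x_0$. The M-iterate that ends a stage is denoted by $x^M$.

**Lemma 4.2.** *Every stage of level $j$ satisfies $P_j(x^S)\le P_j(x^A)$.*

**Proof.** The proof is by induction over the stages. If the stage is not entered by a return, then $x^S=x^A$. Otherwise, consider the previous stage of level $j$, with starting point $x'$. All intervening stages have levels greater than $j$, so the two stages have the same anchor. The return test, the definition of $V_j$ and the induction hypothesis give $P_j(x^S)<V_j\le P_j(x')\le P_j(x^A)$. ∎

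**Lemma 4.3.** *If $|\mathcal M|=\infty$, then the levels tend to infinity. Let $z_\ell$ be the M-iterate that ends the last stage of level $\ell$. Every later stage has level greater than $\ell$, and*

$$P_\ell(z_\ell)\le P_\ell(z)+C\sigma_\ell\quad\text{for every later M-iterate }z. \tag{4.4}$$

**Proof.** Suppose that some level is used infinitely often, and let $\ell$ be the smallest such level. All sufficiently late stages of level $\ell$ are entered by a return, so each of them reduces $V_\ell$ by more than $\sigma_\ell$. This is impossible because $V_\ell\ge\inf_kf(x_k)$. Thus the levels tend to infinity, and every level has a last stage.

If a stage after $z_\ell$ had level less than $\ell$, then level $\ell$ would be used again. Hence all later stages have levels greater than $\ell$, the value $V_\ell$ remains fixed, and every later M-iterate satisfies $P_\ell(z)\ge V_\ell-\sigma_\ell$. Finally, (3.4) and the definition of $V_\ell$ give $P_\ell(z_\ell)\le V_\ell+C\sigma_\ell$. ∎

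The points $z_\ell$ are called the *final M-iterates*. Although they are computed by local descent, (4.4) shows that they are approximate global minimizers of $P_\ell$ over all future M-iterates.

**Lemma 4.4.** *If $|\mathcal M|=\infty$, then $\{\theta(x_k)\}$ converges.*

**Proof.** Let $x$ be a point of a stage that follows $z_\ell$, and let $j>\ell$ be its level. Lemmas 3.1 and 4.2 give

$$P_j(x^M)-C\sigma_j\le P_j(x)\le P_j(x^A)+C\sigma_j. \tag{4.5}$$

Multiplication by $\mu_j$ gives $\theta(x^M)-C\mu_j\le\theta(x)\le\theta(x^A)+C\mu_j$. The anchor is $z_\ell$ if $j=\ell+1$, and otherwise it ends a stage of level $j-1$ that follows $z_\ell$. Induction on $j$ yields

$$\theta(x)\le\theta(z_\ell)+C(\mu_{\ell+1}+\dots+\mu_j)\le\theta(z_\ell)+C\mu_\ell .$$

Multiplication of (4.4) by $\mu_\ell$ gives $\theta(x^M)\ge\theta(z_\ell)-C\mu_\ell$. Thus $|\theta(x)-\theta(z_\ell)|\le C\mu_\ell$ for every iterate after $z_\ell$, and $\{\theta(x_k)\}$ is a Cauchy sequence. ∎

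When $|\mathcal M|=\infty$, define

$$\theta^*=\lim_{k\to\infty}\theta(x_k)\quad\text{and}\quad f^*=\liminf_{k\in\mathcal M}f(x_{k+1}).$$

The next lemma establishes complementarity with respect to the unknown value $\theta^*$. Its proof adapts the classical comparison of global penalty minimizers (see Fiacco and McCormick [14]), with (4.4) in place of global optimality.

**Lemma 4.5.** *If $|\mathcal M|=\infty$, then $f(z_\ell)\to f^*$ and $(\theta(z_\ell)-\theta^*)/\mu_\ell\to0$.*

**Proof.** The last stage of level $\ell+1$ has anchor $z_\ell$. Hence (4.4) and (4.5) give

$$P_\ell(z_\ell)\le P_\ell(z_{\ell+1})+C\sigma_\ell,\qquad P_{\ell+1}(z_{\ell+1})\le P_{\ell+1}(z_\ell)+C\sigma_\ell .$$

When these inequalities are added, the objective values cancel. As $1/\mu_{\ell+1}-1/\mu_\ell=1/\mu_\ell$, the result is $\theta(z_{\ell+1})-\theta(z_\ell)\le C\sigma_\ell\mu_\ell$. Summation from $\ell$ to infinity gives

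$$(\theta(z_\ell)-\theta^*)/\mu_\ell\ge-C\sigma_\ell. \tag{4.6}$$

Now fix $\ell$ in (4.4), and let $z$ run through M-iterates for which $f(z)\to f^*$. By Lemma 4.4,

$$f(z_\ell)+(\theta(z_\ell)-\theta^*)/\mu_\ell\le f^*+C\sigma_\ell. \tag{4.7}$$

The definition of $f^*$ gives $\liminf f(z_\ell)\ge f^*$. This inequality, (4.6) and (4.7) imply both limits. ∎

In what follows, a *sequence of pairs* is a sequence whose members $(x,p)$ have the form $(x_k,p_k)$ or $(x_{k+1},p_k)$, with $k\to\infty$. The level of iteration $k$ is denoted by $j$.

**Lemma 4.6.** *Let $|\mathcal M|=\infty$. Suppose that $\nabla\psi(x;p)\to0$ and $(\theta(x)-\theta^*)/\mu_j\to0$ along a sequence of pairs. Then every limit point of the points $x$ is an LV-CAKKT point. If $\theta^*=0$, then $\chi(x,\pi(x;p))\to0$.*

**Proof.** Lemma 4.3 gives $\mu_j\to0$. If $\theta^*=0$, then Lemma 2.1 and (2.7) give $\chi(x,\pi(x;p))\to0$, which implies (4.2).

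If $\theta^*>0$, then $\|r(x^S)\|$ is eventually bounded away from zero, and (3.1) gives $\omega\to0$. By (2.5), $g(x)+\nabla\theta(x)/\mu_j\to0$. Hence $\nabla\theta(x)\to0$, and (4.3) holds with $\lambda=1/\mu_j$. ∎

The last lemma concerns arbitrary limit points. The idea of measuring the decrease along a passage through a ball goes back to Thomas [18].

**Lemma 4.7.** *Let $|\mathcal M|=\infty$, and let either $\rho_j=\mu_j$ for all $j$ or $\rho_j=1$ for all $j$. Suppose that $\rho_j\big(P_j(x^S)-P_j(x^M)\big)\to0$ along the stages. Then, for every limit point $\bar x$ of $\{x_k\}$, there is a sequence of pairs with $x\to\bar x$ and $\rho_j\nabla\psi(x;p)\to0$.*

**Proof.** Otherwise there is an $\epsilon>0$ such that $\rho_j\|\nabla\psi(x;p)\|\ge\epsilon$ for all sufficiently late pairs with $\|x-\bar x\|\le3\epsilon$. At an M-iteration, $\rho_j\|\nabla\psi(x_{k+1};p_k)\|\le\tau_j\to0$. Hence, in every sufficiently late stage, both $x^S$ and $x^M$ are farther than $3\epsilon$ from $\bar x$, and $\sigma_j<\epsilon$.

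Infinitely many of these stages contain a point $x_{k'}$ with $\|x_{k'}-\bar x\|\le\epsilon$. Let $x_{k''}$ be the first subsequent point with $\|x_{k''}-\bar x\|>2\epsilon$, which belongs to the same stage. For $k'\le k<k''$, it holds that $\rho_j\xi_k\ge\epsilon$ and $\|x_k-x^S\|>\sigma_j$. The second inequality gives $d(x_k,x_{k+1})=\|x_{k+1}-x_k\|$, and these lengths sum to at least $\epsilon$. Applying (3.4) to the whole stage gives

$$\eta\epsilon^2\le\rho_j\big(P_j(x^S)-P_j(x^M)+C\sigma_j\big).$$

The right-hand side tends to zero, which is a contradiction. ∎

The lemmas combine to give the main result.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the iterates of Algorithm 2 satisfy $\theta(x_k)\to\theta^*$ for some $\theta^*\ge0$, and $\nabla\theta(x_k)\to0$. Exactly one of the following holds.*

(i) *$|\mathcal O|=\infty$, $\theta^*=0$, and every limit point of the O-iterates is a CAKKT point for* (NIP).

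(ii) *$|\mathcal O|<\infty$, $|\mathcal M|=\infty$, $\theta^*>0$, and every limit point of $\{x_k\}$ is an infeasible stationary point. Every limit point $x^*$ of the final M-iterates is a CAKKT point for* (LV), *and has the least objective value among all limit points of the M-iterates.*

*In particular, $\{x_k\}$ has a limit point that is an LV-CAKKT point.*

**Proof.** If $|\mathcal O|=\infty$, then $\chi^{\max}\to0$. Hence $r(x)\to0$ along the O-iterates, and their limit points satisfy (4.2). If $|\mathcal M|<\infty$, this observation and Lemma 4.1 prove all the assertions.

Let $|\mathcal M|=\infty$. By Lemma 4.4, $\theta(x_k)\to\theta^*$, and so

$$\mu_j\big(P_j(x^S)-P_j(x^M)\big)=\theta(x^S)-\theta(x^M)+O(\mu_j)\to0 .$$

By (2.5), $\mu_j\nabla\psi=\nabla\theta+O(\mu_j)$. Lemma 4.7 with $\rho_j=\mu_j$ shows that $\nabla\theta$ vanishes at every limit point. As the iterates are bounded, $\nabla\theta(x_k)\to0$. If $|\mathcal O|=\infty$, then (i) follows from the first paragraph.

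Suppose that $|\mathcal O|<\infty$, so that $\chi^{\max}$ is bounded away from zero. By the M-iteration test and Lemma 4.5, Lemma 4.6 applies to the pairs $(x_{k+1},p_k)$ associated with the final M-iterates. If $\theta^*$ were zero, these iterates would eventually pass the O-iteration test, which they do not. Thus $\theta^*>0$, and Lemmas 4.5 and 4.6 give (ii). ∎

In case (i), a limit point $x^*$ of the O-iterates is a KKT point whenever it is CAKKT-regular, by the result of Andreani et al. [3] quoted as [15, Theorem 4.1]. It is also a KKT point if

$$\|\nabla\theta(x)\|\ge\kappa\|r(x)\|\quad\text{for some $\kappa>0$ and all $x$ near }x^*. \tag{4.8}$$

Indeed, each multiplier in the O-iteration test is either bounded by $w_{\max}$ or equal to $r(x)/\mu_j+O(1)$. As $J^Tu$ is bounded, (4.8) bounds the multipliers near $x^*$, and a limit may be taken in (4.2). For locally Lipschitz $J$, Andreani et al. [2] show that (4.8) is equivalent to the local error bound for the constraints.

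The second theorem uses a regularity property of $\theta$ alone.

**Definition 4.2. (KL property)** *The function $\theta$ has the* KL property at $\bar x$ *if there are $\delta>0$ and a positive, nonincreasing, integrable function $\phi$ on $(0,\delta)$ such that*

$$\phi\big(|\theta(x)-\theta(\bar x)|\big)\,\|\nabla\theta(x)\|\ge1$$

*for all $x$ near $\bar x$ with $0<|\theta(x)-\theta(\bar x)|<\delta$.*

This is the two-sided form of the usual property, with $\phi$ the derivative of the desingularizing function. It holds at every point for a continuously differentiable function that is locally definable in an o-minimal structure (Kurdyka [16]). In particular, it holds everywhere if $c$ is real analytic or semialgebraic. It also holds at a feasible point satisfying (4.8), with $\phi(t)=1/(\kappa\sqrt{2t})$. The use of such inequalities to obtain complementarity is due to [4]. The proof below needs the stronger fact that the complementarity errors are summable over the levels.

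**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\theta$ have the KL property at every limit point of $\{x_k\}$. Then every limit point of $\{x_k\}$ is an LV-CAKKT point. If $|\mathcal M|=\infty$, then also $f(x_k)\to f^*$.*

**Proof.** If $|\mathcal M|<\infty$, the result follows from Lemma 4.1 and Theorem 4.1. Let $|\mathcal M|=\infty$. The set of limit points is compact, and $\theta=\theta^*$ on it. Cover it by finitely many neighborhoods from Definition 4.2, take the least $\delta$, and add the functions $\phi$. This gives a single $\phi$ for which the KL inequality holds at all sufficiently late iterates with $\theta(x_k)\ne\theta^*$.

By (2.5), there is a constant $C_1$ such that $\|\nabla\theta(x)\|\le C_1\mu_j$ for every pair with $\|\nabla\psi(x;p)\|\le1$. Define

$$T_j=\sup\big(\{0\}\cup\{t\in(0,\delta):C_1\phi(t)\ge1/\mu_j\}\big),\qquad B_j=T_j/\mu_j .$$

The KL inequality implies that every sufficiently late pair with $\|\nabla\psi(x;p)\|\le1$ satisfies

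$$|\theta(x)-\theta^*|/\mu_j\le B_j. \tag{4.9}$$

If $0<t<T_j$, then $1/\mu_j\le C_1\phi(t)$. As the numbers $1/\mu_j$ double,

$$\sum_jB_j=\int_0^\delta\sum_{j:\,t<T_j}\frac1{\mu_j}\,dt\le2C_1\int_0^\delta\phi(t)\,dt<\infty .$$

Put $E_j(x)=P_j(x)-\theta^*/\mu_j$. Let $\ell$ be large, and let $x$ be a point of a stage of level $j$ that follows $z_\ell$. The anchor is an M-iterate of level $j-1$, so (4.5) and (4.9) give

$$E_j(x)\le E_j(x^A)+C\sigma_j\le E_{j-1}(x^A)+B_{j-1}+C\sigma_j .$$

Induction on $j$, as in Lemma 4.4, yields

$$E_j(x)\le E_\ell(z_\ell)+\sum_{\nu\ge\ell}(B_\nu+C\sigma_\nu).$$

By Lemma 4.5, the right-hand side tends to $f^*$ as $\ell\to\infty$. In the other direction, (4.5) and (4.9) give

$$E_j(x)\ge f(x^M)-B_j-C\sigma_j,$$

and the lower limit of the right-hand side is $f^*$. Therefore $E_j(x)\to f^*$ along the stages, uniformly over the points of each stage.

In particular, $P_j(x^S)-P_j(x^M)\to0$. Given a limit point $\bar x$, Lemma 4.7 with $\rho_j=1$ provides pairs with $x\to\bar x$ and $\nabla\psi(x;p)\to0$. By (4.9), $(\theta(x)-\theta^*)/\mu_j\to0$ along these pairs. Lemma 4.6 shows that $\bar x$ is an LV-CAKKT point, and $f(\bar x)=\lim E_j(x)=f^*$. As $\bar x$ is arbitrary, $f(x_k)\to f^*$. ∎

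## 5. Examples

### 5.1. Comparison with the original method

Consider the analytic problem in one variable with

$$f(x)=\tfrac12(x-1)^2,\qquad c(x)=(\cos x,\,-\cos x,\,\sin x,\,-\sin x).$$

Here $\theta\equiv\frac12$, so every point is an infeasible stationary point. Every $x^*$ is also an isolated feasible point of the relaxed constraints $c(x)\ge-r(x^*)$, because $r(x)\le r(x^*)$ forces $r(x)=r(x^*)$. Thus neither [15, Theorem 4.2] nor a necessary condition for the relaxed problem excludes any point. The only LV-CAKKT point is the least-violation solution $x=1$.

**Proposition 5.1.** *For this problem, every run of Algorithm 2 satisfies $x_k\to1$. If $y_{\max}\mu_0^P/\mu_0^B$ is not an integer power of two, then no infinite run of* [15, Algorithm 2] *that satisfies* [15, Assumptions 3.1–3.3] *converges to $1$.*

**Proof.** As $c$ is bounded and $\|r\|\equiv1$, the right-hand side of (3.6) is at most $C\sigma_j$ on all of $\mathbb R$. Hence (3.4) holds without Assumption 3.2, as does Lemma 4.2. Together they give $f(x)\le f(x^A)+C\sigma_j$ in every stage, and so $f(x_k)\le f(x_0)+C\sum_j\sigma_j$. The iterates are therefore bounded. The KL property holds trivially, and Theorem 4.2 gives $x_k\to1$.

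Suppose that the original method converges to $1$. By [15, Theorem 4.2], it has finitely many O-iterations and infinitely many M-iterations. Define

$$\pi^Y=y^E-(c-s)/\mu^P,\qquad\pi_i^W=\mu^Bw_i^E/(s_i+\mu^B).$$

Along the M-iterates, the test [15, (4.3)], together with [15, Lemmas 4.3 and 4.5] and the proof of the latter, shows that the estimates are bounded and that

$$\mu^P,\mu^B\to0,\quad s\to\max(c(1),0),\quad y-\pi^Y\to0,\quad\pi^Y-\pi^W\to0,\quad g-J^T\pi^Y\to0 .$$

For the two satisfied constraints, these limits give $\pi_i^Y\to0$. For the two violated constraints, $y_i\to\infty$, so the safeguard [15, (4.4)] eventually gives $y_i^E=y_{\max}$. Moreover, $\mu^P\pi_i^W\to r_i(1)>0$, which implies that $(s_i+\mu^B)/\mu^P\to0$. Thus

$$\pi_i^Y=r_i(x)/\mu^P+y_{\max}-\mu^B/\mu^P+o(1).$$

As $J^Tr\equiv0$, it follows that

$$(x-1)+(y_{\max}-\mu^B/\mu^P)(\cos x-\sin x)\to0 .$$

Hence $\mu^B/\mu^P\to y_{\max}$. Both parameters change only by halving, so $y_{\max}\mu_0^P/\mu_0^B$ is an integer power of two. ∎

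The values in [15, Table 1] give $y_{\max}\mu_0^P/\mu_0^B=10^9$, so the proposition applies to them.

### 5.2. A problem without the KL property

Let $x=(t,q)$ and $G(t)=2+t^2-\sin(\pi t)$, where $\pi$ is now the usual constant. Then $G\ge1$ and $G'(\frac14)<0$. Define $A>0$ by $A^2G(\frac14)G'(\frac14)=-\frac12$.

Let $H$ be a nondecreasing $C^\infty$ function that vanishes for $q\le0$ and equals $A\sigma_\ell$ near each $q_\ell=1/(\ell+1)$. It is obtained by summing rescaled smooth steps of heights $A(\sigma_\ell-\sigma_{\ell+1})$, placed in the middle thirds of the intervals $[q_{\ell+1},q_\ell]$. The series of derivatives of every order converges uniformly, because the heights decay geometrically and the widths only polynomially. Put

$$f(x)=t^2,\qquad c(x)=-G(t)H(q). \tag{5.1}$$

The feasible set is $\{q\le0\}$. Condition (4.2) requires $2t+uG'H\to0$ and $uGH\to0$, which force $t\to0$. Thus the CAKKT points are exactly the solutions. If the constraint $-1\ge0$ is appended, then $\{q\le0\}$ becomes the set of least violation, and (4.3) forces $t=0$ on this set in the same way.

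In both versions, $P_j$ equals $t^2+\frac12A^2G(t)^2$ plus a constant near $(\frac14,q_j)$. This function of $t$ has zero first derivative and positive second derivative at $\frac14$. Hence $(\frac14,q_j)$ is a local minimizer of $P_j$, and

$$P_{j+1}(\tfrac14,q_{j+1})<P_{j+1}(\tfrac14,q_j).$$

The limit $(\frac14,0)$ is stationary for $\theta$ and satisfies the first condition in (4.3), but it is not an LV-CAKKT point. Complementarity is therefore a strictly stronger requirement. It is not ensured by exact local minimization and descent with a decreasing penalty parameter.

The same problem shows that the additional hypothesis of Theorem 4.2 cannot be removed.

**Proposition 5.2.** *For problem (5.1) and a suitable choice of trial points, Algorithm 2 has a bounded run with a feasible limit point that is not a CAKKT point.*

**Proof.** Choose $\delta>0$ such that $G'\ne0$ on $[-\delta,\delta]$, and start at $(0,q_0)$. At $x_k=(t,q_\ell)$, take the trial point $\bar v((t,q_{\ell+1});p_k)$ if $|t|\ge\delta$, and take $v_k$ otherwise.

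A gradient step leaves $q$ unchanged and does not increase $\psi$. At fixed $q_\ell$, Lemma 2.1 shows that $\psi$ is the sum of $t^2$ and an increasing function of $G(t)$. As $G\le11$ on $[-3,3]$ and $G>11$ outside this interval, the iterates remain in $[-3,3]\times[0,1]$.

Suppose that $q$ changes only finitely often. Then Theorem 4.1(ii) applies, the levels tend to infinity, and $\nabla\theta(x_k)\to0$. Hence $G'(t)\to0$, so that eventually $|t|\ge\delta$. The trial point then halves $\theta$, and (2.6) shows that the left-hand side of (3.2) is at least $\theta(x_k)/(2\mu_j)-C$. By (2.5), $\xi_k=o(1/\mu_j)$, so the right-hand side is $o(1/\mu_j)$. As $\theta^*>0$, the trial point is eventually accepted, which is a contradiction.

Thus $q$ changes infinitely often, each time with $|t|\ge\delta$. There is consequently a limit point $(\bar t,0)$ with $\bar t\ne0$. ∎

## 6. Conclusions

For continuously differentiable problems and bounded iterates, a modified shifted primal-dual penalty-barrier method has a limit point that satisfies a complementary optimality condition for the objective, whether or not feasibility is attained. If the violation has the KL property at the limit points, the condition holds at all of them.

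The limiting violation is a stationary value and need not be the global minimum. Also, a final M-iterate is not recognized as final when it is computed, although the most recent M-iterate of each fixed level changes only finitely often. The local convergence rate and the numerical performance of the modified method have not been studied here.
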